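\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\aconv}{aconv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}
\title{\bf The cost of factoring relation functions\\ and attention mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relation that is an inner product of two small neural networks is cheap to evaluate and has low rank. This work determines when these two properties suffice. If a relation is computed by a small network and lies within $\eps$ of rank $k$, the worst-case cost of approximating it to error $\delta$ by an inner product of networks is shown to be, up to polynomials, the order of the largest identity matrix within $\Theta(\eps/\delta)$ of rank $k$. This gives a sharp threshold. When the rank-$k$ error decays as $k^{-\alpha}$, the cost is polynomial in $1/\delta$ for $\alpha>1/2$ and is $\exp(\Theta(\delta^{-1/\alpha}))$ for $\alpha\le 1/2$. The lower bound is unconditional. It holds for positive semidefinite kernels on finite domains, against ReLU networks of any depth, output dimension and weights. A superpolynomial separation holds on the full Boolean cube if one-way functions exist. Finally, an efficient form of the Debreu representation theorem is proved for attention. For weakly dependent queries and keys, relevance preorders that have cheap comparisons and a $k$-dimensional inner product representation are realized by an attention head of polynomial size and the same dimension. The restriction on dependence is shown to be necessary.
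\end{abstract}

\section{Introduction}

This paper asks which relation functions can be written as inner products of \emph{small} neural networks. Siamese networks, dual encoders for retrieval, and the attention heads of a Transformer \citep{vaswani} all score a pair of objects by an expression $\ip{\phi(x)}{\psi(y)}$. Each object is encoded without seeing the other. This makes it cheap to score many pairs, and we would like to know what it costs in the size of the encoders.

\citet{al} proved that such inner products are universal approximators of continuous relations, and that attention can retrieve the most relevant key for any continuous family of preorders. Their general bound on the number of neurons is exponential in the input dimension, and they suggest that low-rank structure may permit better bounds. Their own better bounds assume smoothness of the eigenfunctions or of an underlying feature map. Later approximation results also rest on smoothness, or assume that the factors can be realized by the encoders \citep{li,zhao}.

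It would be more useful to have a criterion that refers only to the relation. Two conditions are clearly necessary. The relation must be easy to compute for a network that sees both inputs, often called a cross-encoder. It must also be close to a function of low rank. Whether these conditions suffice is the representational form of the problem of distilling a cross-encoder into a dual encoder \citep{menon}. The lower bounds for dual encoders that we know of concern the embedding dimension \citep[e.g.,][]{luan,rozonoyer,zhao}, so they do not apply once the rank is low. For kernels, \citet{bbv} showed that useful features cannot in general be constructed from black-box access alone, which leaves open whether small feature maps exist. \citet{gil} ask this existence question for quantum kernels.

The closest positive results come from skeleton approximation, which reconstructs a matrix from a few of its rows and columns. \citet{yadav} apply this method to cross-encoders. In the uniform norm, skeletons lose a factor $(k+1)^2$ over the best rank-$k$ error \citep{gt}, or $4k$ with oversampling \citep{oz}. \citet{ullrich} recently sharpened these bounds, and a factor $O(\sqrt k)$ at rank $2k$ can be deduced from his Theorem~4 and Lemma~11. These results concern one kind of construction. They do not exclude that other networks of polynomial size attain the best rank-$k$ error with no loss at all.

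We show that a loss of about $\sqrt k$ is unavoidable for all networks of polynomial size, and we determine the whole tradeoff between size and error. Write $S(r)$ for the size of a cross-encoder for $r$, $a_k(r)$ for the uniform distance from $r$ to rank $k$, and $N(r,\delta)$ for the size of the smallest inner product of networks within $\delta$ of $r$. The results can be summarized as follows.

\noindent{\it\bfseries The cost of factoring.} Let $I(k,\theta)$ be the largest order of a matrix of rank at most $k$ with unit diagonal and off-diagonal entries in $[-\theta,\theta]$. For $\delta>16\eps$, every relation with $a_k(r)\le\eps$ satisfies
\[
N(r,\delta)\le S(r)\cdot\big(I(k,16\eps/\delta)/\eps\big)^{O(1)},
\]
with encoders of dimension $k$. Conversely, when $M=I(k,\eps/(2\delta))$ is large, some positive semidefinite kernel has
\[
a_k(r)\le\eps,\qquad S(r)=O(\log M),\qquad N(r,\delta)>M^{1/8}.
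\]
Thus the cost changes from polynomial to exponential exactly at the rate $a_k(r)\asymp k^{-1/2}$, which is the rate of random projections.

\noindent{\it\bfseries Relations on the whole cube.} The unconditional example lives on a finite subset of $\{0,1\}^d$. On the whole cube we prove a superpolynomial separation if some disjoint NP pair is inseparable by small circuits. We also explain why some unproved assumption is needed there.

\noindent{\it\bfseries Attention mechanisms.} Suppose that a network of size $S$ decides which of two keys is more relevant to a query, and that arbitrary feature maps into $\R^k$ reproduce these decisions with margin $\eta$, outside a set of small probability. For $n$ independent keys, we construct an attention head of dimension $k$ and size
\[
S\cdot\poly\big(k,n,1/\eps,\log(1/\eta)\big)
\]
that selects the most relevant key with probability $1-\eps$. No continuity is assumed, and the input dimension enters only through $S$. For dependent data, the additional cost is polynomial in a density ratio, and this is necessary.

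\section{Size of inner product approximations to low-rank relations}\label{sec:upper}

In this section we turn a cross-encoder into a pair of encoders. Throughout, $C$ and $c$ denote positive absolute constants, and logarithms are natural unless marked.

\textbf{Preliminaries: networks and rank.} A \emph{network} is a directed acyclic graph in which each non-input node computes an affine function of its predecessors, optionally followed by a ReLU. The weights are arbitrary real numbers. The \emph{size} is the number of nodes plus the number of edges, so it bounds the output dimension. A network can be arranged as a multi-layer perceptron with a polynomial increase in size. A Boolean circuit with $s$ gates and inputs is simulated on Boolean inputs by a network of size $O(s)$.

Let $\X\subset\R^d$ be any set and let $r:\X\times\X\to[-1,1]$. We write $S(r)$ for the least size of a network computing $r$ from the pair $(x,y)$, and
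\[
a_k(r)=\min_{\Phi,\Psi:\X\to\R^k}\ \sup_{x,y\in\X}|r(x,y)-\ip{\Phi(x)}{\Psi(y)}|.
\]
The maps $\Phi,\Psi$ are unrestricted. The minimum exists by Tychonoff's theorem, since having rank at most $k$ is preserved under pointwise limits. Finally, $N(r,\delta)$ is the least total size of networks $\phi,\psi$, of any common output dimension, with $|r(x,y)-\ip{\phi(x)}{\psi(y)}|\le\delta$ on $\X\times\X$.

\textbf{Preliminaries: perturbed identity matrices.} The following estimates for $I(k,\theta)$ are known \citep{alon}. We include the proof to fix constants.

\begin{lemma}\label{lem:I}
For $0<\theta<1$,
\[
\max\{k,\lfloor e^{k\theta^2/4}\rfloor\}\le I(k,\theta)\le\Big(1+\frac{2}{1-\theta}\Big)^k.
\]
If $k\theta^2\le1/2$ then $I(k,\theta)\le2k$. If $\theta\le1/4$ then $I(k,\theta)\le\theta^{-2\lceil10k\theta^2\rceil}$.
\end{lemma}

\begin{proof}
The identity matrix gives $I\ge k$. Two random vectors in $\{\pm k^{-1/2}\}^k$ have inner product outside $[-\theta,\theta]$ with probability at most $2e^{-k\theta^2/2}$, and a union bound gives the other lower bound.

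Let $B$ be an admissible matrix of order $M$. Its rows are $(1-\theta)$-separated in the $\ell_\infty$ unit ball of a space of dimension at most $k$, so a volume comparison gives the first upper bound. The second follows from $M^2=(\operatorname{tr}B)^2\le k\|B\|_F^2\le kM+k\theta^2M^2$. For the third, raise the entries of $B$ to the power $t=\lceil10k\theta^2\rceil$. The result has rank at most $K=\binom{k+t-1}{t}$, and $K\theta^{2t}\le(e(1+k/t)\theta^2)^t\le1/2$. The second bound now gives $M\le2K\le\theta^{-2t}$.
\end{proof}

In particular, the identity matrix of order $M$ is within
\begin{equation}\label{eq:jl}
\min\big\{1,\ 2\sqrt{(\log M)/k}\big\}
\end{equation}
of rank $k$ in every entry. We can now state the main result of this section.

\begin{theorem}[Factoring a low-rank relation]\label{thm:upper}
Let $0<16\eps<\delta\le1$ and put $I=I(k,16\eps/\delta)$. If $a_k(r)\le\eps$, there are networks $\phi,\psi:\X\to\R^k$ of total size at most
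\[
CkI\cdot S(r)+(I/\eps)^C
\]
such that $|r(x,y)-\ip{\phi(x)}{\psi(y)}|\le\delta$ for all $x,y\in\X$.
\end{theorem}

Each encoder will evaluate $r$ against fixed anchor points and then solve a system of linear inequalities. The first lemma chooses the anchors. We write $\aconv V$ for the set of linear combinations of points of $V$ whose coefficients have $\ell_1$ norm at most one.

\begin{lemma}\label{lem:anchors}
Let $V\subset\R^k$ be bounded and let $0<\theta<1$. There is a set $W\subset V$ with $|W|\le6kI(k,\theta)$ and $V\subset(2/\theta)\aconv W$.
\end{lemma}

\begin{proof}
Give the span of $V$ the norm whose unit ball is the closure of $\aconv V$. A maximal $1/2$-separated set $V_0\subset V$ has at most $5^k$ points. Every linear functional $f$ satisfies $\sup_V|f|\le\max_{V_0}|f|+\frac12\sup_V|f|$. By separation, $V\subset2\aconv V_0$.

Put $I=I(k,\theta)$. In a list $w_1,\dots,w_{2I}$, call $i$ \emph{exposed} if $w_i\notin\theta^{-1}\aconv\{w_j:j\ne i\}$. For each exposed $i$, separation gives a functional with $f_i(w_i)=1$ and $|f_i(w_j)|<\theta$ for $j\ne i$. The matrix $(f_i(w_j))$ on the exposed indices has rank at most $k$. Hence at most $I$ indices are exposed.

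Now draw the list independently and uniformly from a nonempty set $U\subset V_0$. By symmetry, the last index is exposed with probability at most $1/2$. So there is a set $W'\subset U$ of fewer than $2I$ points such that $\theta^{-1}\aconv W'$ contains at least half of $U$. Start with $U=V_0$, remove the covered points, and repeat. Nothing remains after $3k$ rounds, and we let $W$ be the union of the sets $W'$.
\end{proof}

Together with Lemma~\ref{lem:I}, this recovers the coarse polytope approximation bound of \citet{barvinok}, up to constants in the exponent. A derivation of that bound from perturbed \emph{triangular} matrices appears in \citet{triangular}. We need the reduction to perturbed identity matrices, because these are what the lower bound in Section~\ref{sec:lower} uses.

The second lemma is the usual analysis of gradient descent, unrolled into a network.

\begin{lemma}\label{lem:solver}
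Let $A\in\R^{p\times q}$ be nonzero and let $R,\gamma>0$. There is a network of size $O(pq\lceil\|A\|^2R^2/\gamma^2\rceil)$ with the following property. On any input $b$ for which $Az\le b$ has a solution of Euclidean norm at most $R$, it outputs $z$ with $Az\le b+\gamma\one$.
\end{lemma}

\begin{proof}
Set $z_0=0$, $v_j=\mathrm{ReLU}(Az_j-b)$ and $z_{j+1}=z_j-\|A\|^{-2}A^\top v_j$. Let $z^*$ be such a solution. Then $\ip{v_j}{A(z_j-z^*)}\ge\|v_j\|^2$, and therefore
\[
\|z_{j+1}-z^*\|^2\le\|z_j-z^*\|^2-\|v_j\|^2/\|A\|^2.
\]
Summing gives $\sum_{j<t}\|v_j\|^2\le\|A\|^2R^2$. By convexity, the average $z$ of $z_0,\dots,z_{t-1}$ satisfies $\|\mathrm{ReLU}(Az-b)\|^2\le\|A\|^2R^2/t$. Take $t=\lceil\|A\|^2R^2/\gamma^2\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L=\ip{\Phi}{\Psi}$ be within $\eps$ of $r$. In a factorization of $L$ of least dimension, both images span the feature space, so both are bounded. Padding with zeros, we may assume that $\Phi,\Psi$ are bounded maps into $\R^k$.

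Put $\lambda=\delta/(8\eps)$ and $T=6kI$. By Lemma~\ref{lem:anchors}, there are anchors $x_1,\dots,x_T$ and $y_1,\dots,y_T$, possibly repeated, such that
\begin{equation}\label{eq:anchors}
\Phi(\X)\subset\lambda\aconv\{\Phi(x_i)\}_i,\qquad \Psi(\X)\subset\lambda\aconv\{\Psi(y_j)\}_j.
\end{equation}
On input $x$, compute $r(x,y_1),\dots,r(x,y_T)$ with $T$ copies of the cross-encoder. Consider the following linear inequalities in $(w,e)\in\R^{2T}$:
\[
|w_i|\le e_i\ \ (i\le T),\qquad \sum_ie_i\le\lambda,\qquad \Big|\sum_iw_iL(x_i,y_j)-r(x,y_j)\Big|\le\eps\ \ (j\le T).
\]
By \eqref{eq:anchors} there is a solution of norm at most $2\lambda$. The coefficient matrix does not depend on $x$ and has norm $O(T)$. Apply Lemma~\ref{lem:solver} with $\gamma=\eps/(T+1)$, and output $\phi(x)=\sum_iw_i\Phi(x_i)$. Then $\|w\|_1\le\lambda+1$ and
\begin{equation}\label{eq:left}
|\ip{\phi(x)-\Phi(x)}{\Psi(y_j)}|\le3\eps\quad\text{for all }j.
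\end{equation}
Construct $\psi$ in the same way, with the two arguments exchanged, so that
\begin{equation}\label{eq:right}
|\ip{\Phi(x_i)}{\psi(y)-\Psi(y)}|\le3\eps\quad\text{for all }i.
\end{equation}
Now write
\[
\ip{\phi(x)}{\psi(y)}-L(x,y)=\ip{\phi(x)}{\psi(y)-\Psi(y)}+\ip{\phi(x)-\Phi(x)}{\Psi(y)}.
\]
The first term has absolute value at most $3\eps(\lambda+1)$, by \eqref{eq:right} and the bound on $\|w\|_1$. The second has absolute value at most $3\eps\lambda$, by \eqref{eq:anchors} and \eqref{eq:left}. The total error is at most $6\lambda\eps+4\eps\le\delta$. The size bound follows from $T\le6I^2$ and $\lambda\le1/\eps$.
\end{proof}

\begin{remark}
If $r$ is symmetric and $\Phi=\Psi$, the same construction gives $\phi=\psi$. If a network only approximates $r$ to within $\eps$, the theorem applies to its clipped output, whose distance to rank $k$ is at most $2\eps$. No regularity of the latent features is needed in either case.
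\end{remark}

\section{Low-rank relations with no small inner product approximation}\label{sec:lower}

In the previous section, $I(k,\theta)$ arose as a number of anchors. We now show that every pair of networks must pay a fixed power of it. The example is an identity matrix with signs. Each sign is easy to compute from both inputs together, but separate encoders are forced to memorize the data.

The failure is not confined to a few inputs. For points $x_1,\dots,x_M,y_1,\dots,y_M$, define the mean square error on matched and on independent pairs by
\[
\mathcal L(\hat r)=\frac1M\sum_i\big(r(x_i,y_i)-\hat r(x_i,y_i)\big)^2+\frac1{M^2}\sum_{i,j}\big(r(x_i,y_j)-\hat r(x_i,y_j)\big)^2 .
\]
In our example the zero function has $\mathcal L=1+1/M$, and small networks do essentially no better.

\begin{theorem}[A cheap low-rank kernel with no small feature maps]\label{thm:lower}
For every sufficiently large $M$, there is a set $\X=\{x_1,\dots,x_M,y_1,\dots,y_M\}\subset\{0,1\}^d$, with $d=O(\log M)$, and a positive semidefinite kernel $r_M:\X\times\X\to\{0,\pm1\}$ with the following properties.
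\begin{enumerate}
\item[(i)] $|r_M(x_i,y_j)|=\one\{i=j\}$ and $S(r_M)=O(\log M)$. Also $a_k(r_M)\le\theta$ whenever $I(k,\theta)\ge M$.
\item[(ii)] If $\hat r=\ip{\phi}{\psi}$ for networks of total size at most $M^{1/8}$, then $\mathcal L(\hat r)\ge1-CM^{-1/48}$. In particular, $N(r_M,1/2)>M^{1/8}$.
\item[(iii)] For every such $\hat r$ there is an $i\ge2$ with $r_M(x_i,y_i)\,\hat r(x_i,y_i)\le0$.
\end{enumerate}
\end{theorem}

We choose the domain at random and take a union bound over networks. Counting against a random substructure is a familiar device; see \citet{hatami} for its use against graph labeling schemes. We need two facts about the Hadamard matrix $((-1)^{a\cdot b})_{a,b\in\{0,1\}^m}$. Its operator norm is $2^{m/2}$, so for uniform $a,b$ and any sets $A,B$,
\begin{equation}\label{eq:lindsey}
\big|\E\,(-1)^{a\cdot b}\one_A(a)\one_B(b)\big|\le2^{-m/2}.
\end{equation}
The second fact is the theorem of \citet{forster}: if $u_a,v_b\in\R^D$ satisfy $(-1)^{a\cdot b}\ip{u_a}{v_b}>0$ for all $a,b$, then $D\ge2^{m/2}$. Real weights are handled by the following count, which follows \citet{gj}.

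\begin{lemma}\label{lem:count}
On $P$ fixed input pairs, the functions $\sign\ip{\phi(x)}{\psi(y)}$ with $\phi,\psi$ of total size at most $s$ have at most $\exp(Cs(s+\log P))$ distinct patterns.
\end{lemma}

\begin{proof}
There are $\exp(O(s^2))$ architectures. Fix one; it has at most $s$ parameters. For each input pair and each of the at most $2^s$ on/off assignments to the ReLUs, all preactivations and the final inner product are polynomials of degree at most $s$ in the parameters. The signs of these $Q\le P2^s(s+1)$ polynomials determine the pattern. By Warren's theorem, in the form given by \citet{gj}, $Q$ polynomials of degree at most $s$ in at most $s$ variables have at most $(CQs)^s$ sign patterns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lceil\log_2M\rceil$ and $s=\lfloor M^{1/8}\rfloor$. Encode triples $(i,t,a)\in[M]\times\{0,1\}\times\{0,1\}^m$ in binary, and define
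\[
R\big((i,t,a),(j,t',b)\big)=\one\{i=j\}\cdot\begin{cases}1,&t=t',\\(-1)^{a\cdot b},&t\ne t'.\end{cases}
\]
A circuit of size $O(m)$ computes $R$. Draw $a_i,b_i\in\{0,1\}^m$ independently and uniformly. Put $x_i=(i,0,a_i)$ and $y_i=(i,1,b_i)$, and let $r_M$ be the restriction of $R$ to these points.

\emph{Property (i).} Let $h_i=(-1)^{a_i\cdot b_i}$, and set $\chi(x_i)=1$ and $\chi(y_i)=h_i$. Writing $i(x)$ for the first component of $x$, we have
\[
r_M(x,y)=\chi(x)\chi(y)\one\{i(x)=i(y)\}.
\]
This is positive semidefinite of rank $M$. Replacing the indicator by a perturbed identity matrix of rank at most $k$ proves (i).

\emph{Property (ii).} Call a subset of $\{0,1\}^d$ \emph{simple} if it is the intersection of two sets of the form $\{x:\ip{g(x)}{g'(x)}>0\}$, with $g,g'$ networks of total size at most $C_0s^2$. Here $C_0$ is a sufficiently large constant. By Lemma~\ref{lem:count} there are $\exp(O(s^4))$ simple sets. For fixed sets $A,B$, the variables $h_i\one_A(x_i)\one_B(y_i)$ are independent, and by \eqref{eq:lindsey} their means are at most $M^{-1/2}$ in absolute value. Hoeffding's inequality and a union bound show that, with probability $1-o(1)$,
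\begin{equation}\label{eq:disc}
\big|\E_i\,h_i\one_A(x_i)\one_B(y_i)\big|\le Cs^2/\sqrt M\quad\text{for all simple }A,B.
\end{equation}
Here $\E_i$ is the average over $i\in[M]$. Assume that \eqref{eq:disc} holds.

Let $\hat r=\ip{\phi}{\psi}$ have size at most $s$. We may assume $\mathcal L(\hat r)\le1$, so that $\E_i\hat r(x_i,y_i)^2\le4$ and $\E_{i,j}\hat r(x_i,y_j)^2\le4$. Put $\Sigma=\E_i\phi(x_i)\phi(x_i)^\top$, and define $u=(\Sigma^{1/2})^+\phi$ and $v=\Sigma^{1/2}\psi$, where $+$ denotes the pseudoinverse. These are networks of size $O(s^2)$ with at most $s$ outputs. Each $\phi(x_i)$ lies in the range of $\Sigma$, so $\ip{u(x_i)}{v(y_j)}=\hat r(x_i,y_j)$. Moreover,
\[
\E_i\|u(x_i)\|^2\le s,\qquad \E_j\|v(y_j)\|^2=\E_{i,j}\hat r(x_i,y_j)^2\le4.
\]
Let $\kappa=M^{-1/48}$, $R_1=\sqrt s/\kappa$ and $R_2=2/\kappa$. Let $G$ be the set of $i$ with $\|u(x_i)\|<R_1$ and $\|v(y_i)\|<R_2$. By Markov's inequality, $G$ omits at most a fraction $2\kappa^2$ of the indices. By Cauchy--Schwarz, the omitted indices contribute at most $3\kappa$ to $\E_ih_i\hat r(x_i,y_i)$.

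For the remaining indices, expand each coordinate as
\[
u_\ell(x)\one\{\|u(x)\|<R_1\}=\int_0^{R_1}\big(\one\{u_\ell(x)>t\}-\one\{-u_\ell(x)>t\}\big)\one\{\|u(x)\|<R_1\}\,dt,
\]
and similarly for $v_\ell$. The sets in the integrand are simple, because $R_1^2-\|u\|^2=\ip{(R_1,u)}{(R_1,-u)}$. Applying \eqref{eq:disc} and summing over coordinates gives
\[
\E_ih_i\hat r(x_i,y_i)\le3\kappa+4sR_1R_2\cdot Cs^2/\sqrt M=O(M^{-1/48}).
\]
Since $\mathcal L(\hat r)\ge1-2\E_ih_i\hat r(x_i,y_i)$, the bound on $\mathcal L$ follows. Uniform error at most $1/2$ would give $\mathcal L\le1/2$, so $N(r_M,1/2)>M^{1/8}$.

\emph{Property (iii).} Let $\ell$ be least with $2^\ell>s^2$, so that $\ell\le m$ and $4^\ell\le4s^4$. Fix networks of total size at most $s$ and an index $i$. Condition on all but the first $\ell$ coordinates of $a_i$ and $b_i$. As a function of the remaining coordinates, $h_i$ is a Hadamard matrix up to a global sign. The output dimension is less than $2^{\ell/2}$, so by Forster's theorem at least one of the $4^\ell$ choices gives $h_i\hat r(x_i,y_i)\le0$.

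Thus the fixed networks have the correct sign for all $i\ge2$ with probability at most $\exp(-(M-1)/(4s^4))$. This event depends only on their sign pattern on the $M4^m$ possible matched pairs, and there are $\exp(O(s^2))$ such patterns. Since $s^6=o(M)$, property (iii) holds with probability $1-o(1)$. Some choice of the domain therefore has all three properties.
\end{proof}

For $0<\eps<\delta\le1/2$, take $M=I(k,\eps/(2\delta))$ and $r=2\delta\,r_M$. If $M$ is large, then $a_k(r)\le\eps$, $S(r)=O(\log M)$ and $N(r,\delta)>M^{1/8}$. This is the converse to Theorem~\ref{thm:upper} stated in the introduction.

By Lemma~\ref{lem:I}, size polynomial in $S(r)$, $k$ and $1/\eps$ suffices for error $b\sqrt k\,\eps$, for any fixed $b>0$ and large $k$. It does not suffice in general for error $o(\sqrt{k/\log k})\,\eps$. For power-law decay, the two theorems determine the logarithm of the cost up to constants.

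\begin{corollary}[The critical rate is $k^{-1/2}$]\label{cor:rate}
For $0<\alpha\le1$, let $\Lambda_\alpha(\delta)$ be the supremum of $N(r,\delta)/S(r)$ over all domains and all relations with $S(r)<\infty$ and $a_k(r)\le k^{-\alpha}$ for every $k$. As $\delta\to0$,
\[
\log\Lambda_\alpha(\delta)=\begin{cases}\Theta\Big(\dfrac{\log(1/\delta)}{2\alpha-1}\Big),&\alpha>1/2,\\[2ex]\Theta\big(\delta^{-1/\alpha}\big),&\alpha\le1/2.\end{cases}
\]
The constants are absolute in the first case and depend on $\alpha$ in the second.
\end{corollary}

\begin{proof}
Suppose $\alpha>1/2$. Take $k=\lceil(512/\delta^2)^{1/(2\alpha-1)}\rceil$ and $\eps=k^{-\alpha}$. Then $k(16\eps/\delta)^2\le1/2$, so Theorem~\ref{thm:upper} applies with $I\le2k$ and gives $\Lambda_\alpha(\delta)\le k^{O(1)}$. For the lower bound, take $r=2\delta r_M$ with $M=\lfloor\delta^{-1/(2\alpha-1)}\rfloor$. Then $a_k(r)=0$ for $k\ge M$. For $k<M$ and small $\delta$, \eqref{eq:jl} gives
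\[
a_k(r)\le4\delta\sqrt{(\log M)/k}\le4\sqrt{\delta\log M}\,k^{-\alpha}\le k^{-\alpha}.
\]

Suppose $\alpha\le1/2$. Take $k=\lceil(32/\delta)^{1/\alpha}\rceil$ and $\eps=\delta/32$ in Theorem~\ref{thm:upper}, so that $I\le5^k$. For the lower bound, take $r=2\delta r_M$ with $M=\lfloor\exp((2\delta)^{-1/\alpha}/4)\rfloor$. Since $\min\{1,t\}\le t^{2\alpha}$, \eqref{eq:jl} gives $a_k(r)\le2\delta(4\log M)^\alpha k^{-\alpha}\le k^{-\alpha}$.

In both cases, Theorem~\ref{thm:lower} gives $\Lambda_\alpha(\delta)\ge cM^{1/8}/\log M$.
\end{proof}

\section{Connection to disjoint NP pairs}\label{sec:cube}

The kernel $r_M$ has low rank on its data set, and that set has no short description. In this section we show that a separation persists when the domain is an entire Boolean cube. Here the encoders are Boolean circuits that output rational vectors, which covers networks evaluated with polynomially many bits of precision.

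A \emph{disjoint NP pair} consists of disjoint sets $A_0,A_1\subset\{0,1\}^*$ whose members have witnesses of polynomial length \citep{gs}. We allow the witnesses to be checked by polynomial-size circuits. The pair is \emph{separable} if some polynomial-size circuits output $0$ on $A_0$ and $1$ on $A_1$.

\begin{assumption}[Inseparability]\label{ass:pair}
Some disjoint NP pair is not separable.
\end{assumption}

This holds if $\mathsf{NP}\cap\mathsf{coNP}\not\subset\mathsf{P/poly}$. It also holds if there are one-way functions secure against circuits: let $A_b$ be the set of commitments to the bit $b$ in the scheme of \citet{naor}, with a fixed binding first message and the generator of \citet{hill}.

\begin{theorem}[Separation on the cube]\label{thm:cube}
Under Assumption~\ref{ass:pair}, there are relations $r_n$ on $\{0,1\}^{\poly(n)}$, with values in $\{0,\pm1\}$, such that $S(r_n)\le\poly(n)$ and $a_k(r_n)\le2n/\sqrt k$ for all $k$, and the following holds. There are no polynomial-size circuits $\psi_n$ and arbitrary maps $\phi_n$ for which $\ip{\phi_n(x)}{\psi_n(y)}$ has the sign of $r_n(x,y)$ whenever the latter is nonzero. In particular, no encoders of polynomial size have uniform error less than $1$.
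\end{theorem}

\begin{proof}
Let $A$ be the set of $n$-bit strings in $A_0\cup A_1$, and let $f$ be the indicator of $A_1$. For a tuple $z=(z_1,\dots,z_n)$ of $n$-bit strings, write $f(z)=(f(z_1),\dots,f(z_n))$. Let $V(z,b,w)\in\{0,1\}$ check that $w$ contains a witness for $z_i\in A_{b_i}$ for each $i$. For $a,b\in\{0,1\}^n$, define
\[
r_n\big((z,b,w),(z',a)\big)=V(z,b,w)\,\one\{z=z'\}\,(-1)^{a\cdot b},
\]
padding the second argument with ignored bits. This has polynomial-size circuits. Whenever it is nonzero, $b=f(z')$. So $r_n$ is obtained from an identity matrix of order $2^{n^2}$ by repeating rows and columns and multiplying them by $0$ or $\pm1$. The bound on $a_k$ follows from \eqref{eq:jl}.

Suppose that $\phi_n,\psi_n$ exist, with output dimension $D\le\poly(n)$. We will separate the pair. Let $m$ be least with $2^m>D^2$. We may assume that $m\le n$ and that $A$ is nonempty. Fix $z_{m+1},\dots,z_n$ in $A$, and set the last $n-m$ coordinates of $a$ to zero. For $b\in\{0,1\}^m$, let $Q(z_1,\dots,z_m;b)\in\{0,1\}$ indicate whether some $u\in\R^D$ satisfies
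\[
(-1)^{a\cdot b}\ip{u}{\psi_n(z,a)}\ge1\quad\text{for all }a\in\{0,1\}^m.
\]
This is a linear program of polynomial size, so $Q$ has polynomial-size circuits \citep{khachiyan}. If all $z_i\in A$, then $Q$ accepts $b=(f(z_1),\dots,f(z_m))$, since a multiple of $\phi_n(z,f(z),w)$ is a solution for valid witnesses $w$. By Forster's theorem, $Q$ also rejects at least one $b$.

It remains to turn this test into a separator, as in the theory of membership-comparable sets \citep{abg}. Draw $z_1,\dots,z_m$ independently from any distribution $\mathcal D$ on $A$. Let $p_j$ be the probability that $Q$ accepts when $b_i=f(z_i)$ for $i\le j$ and the other bits are uniform. Then $p_m-p_0\ge2^{-m}$, so $p_j-p_{j-1}\ge\gamma:=2^{-m}/m$ for some $j$. By averaging, we can fix all inputs except $(z_j,b_j)$ and keep this gap. For the resulting circuit $Q'$, the function $h(\zeta)=Q'(\zeta,0)-Q'(\zeta,1)$ satisfies
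\[
\E_{\zeta\sim\mathcal D}\,(-1)^{f(\zeta)}h(\zeta)\ge2\gamma .
\]
The bound on the size of $h$ does not depend on $\mathcal D$. By the minimax theorem, some distribution on such circuits has $\E_h(-1)^{f(\zeta)}h(\zeta)\ge2\gamma$ for every $\zeta\in A$. By Hoeffding's inequality and a union bound, some sum of $O(n/\gamma^2)$ of them has sign $(-1)^{f(\zeta)}$ on all of $A$. Since $1/\gamma\le\poly(n)$, the pair is separable.
\end{proof}

\begin{remark}
The conclusion of Theorem~\ref{thm:cube}, for relations given by circuits, implies $\mathsf{EXP}\not\subset\mathsf{P/poly}$, which is open. To see this, suppose $a_k(r)\le1/4$ on $\{0,1\}^d$. An Auerbach basis gives a factorization of the approximant with vectors of norm at most $2\sqrt k$. Semidefinite programming, followed by deterministic dimension reduction \citep{eio}, then finds features of dimension $\poly(d,k)$ and error $1/2$ in exponential time. Each bit of these features is an $\mathsf{EXP}$ function of the input point, the circuit for $r$, and $k$ in unary. If $\mathsf{EXP}\subset\mathsf{P/poly}$, the features have small circuits.
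\end{remark}

The relations in Theorem~\ref{thm:cube} are asymmetric. For the symmetric model, an argument of \citet{fg} about equivalence relations can be made robust. Recall that $\mathsf{UP}$ is the class of $\mathsf{NP}$ languages with unique witnesses.

\begin{proposition}\label{prop:sym}
Suppose that some language in $\mathsf{UP}$ has no polynomial-size quantum circuits. Then there are positive semidefinite kernels $r_n$ on $\{0,1\}^{\poly(n)}$ with $S(r_n)\le\poly(n)$, and a polynomial $p$, such that no polynomial-size circuits $\phi_n$ satisfy $\|r_n-\ip{\phi_n}{\phi_n}\|_\infty\le1/p(n)$.
\end{proposition}

\begin{proof}
Take the witnesses for $n$-bit instances to be nonzero strings of length $m$, and let $p=100m$. Let $r_n((z,u),(z',u'))$ be $1$ if $z=z'$ and $u\oplus u'$ is either zero or the witness for $z$, and $0$ otherwise. This is the indicator of an equivalence relation, so it is positive semidefinite.

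Suppose that $\phi_n$ exists. Normalizing its outputs gives unit vectors $\bar\phi(z,u)$ with error at most $2/p$. Given $z$, a polynomial-size quantum circuit can prepare $2^{-m/2}\sum_u|u\rangle|\bar\phi(z,u)\rangle$ to exponentially small error. As in the algorithm of \citet{simon}, apply the Hadamard transform to the first register and measure it. The outcome $\xi$ satisfies
\[
\E(-1)^{\xi\cdot v}=\E_u\ip{\bar\phi(z,u)}{\bar\phi(z,u\oplus v)}.
\]
If $z$ has witness $w$, then $\Pr(\xi\cdot w=1)\le1/p$, while $\Pr(\xi\cdot v=0)\le0.51$ for $v\notin\{0,w\}$. With probability at least $0.8$, the only nonzero vector orthogonal over $\mathbb F_2$ to $5m$ independent outcomes is $w$. Finding this vector and checking it decides the language, a contradiction.
\end{proof}

\section{Application: Size of Attention Heads}\label{sec:attention}

We now turn to the selection problem of \citet{al}. Let $\X$ be bounded, and let each query $q\in\X$ define a complete preorder $\preceq_q$ on $\X$. The function $\mathrm{Select}(q,(x_1,\dots,x_n))$ returns the most relevant key. An attention head computes
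\[
\mathrm{Attention}(q,(x_1,\dots,x_n))=\sum_i\alpha_ix_i,\qquad \alpha_i=\frac{\exp(\beta\ip{\phi(q)}{\psi(x_i)})}{\sum_j\exp(\beta\ip{\phi(q)}{\psi(x_j)})},
\]
with $\beta>0$. Its size is the total size of $\phi$ and $\psi$.

Selection requires only the right order of the scores, so it might be easier than approximation. In the worst case it still has exponential cost.

\begin{corollary}\label{cor:attn}
Let $\preceq_q$ be defined by the utility $r_M(q,\cdot)$, which has a network of size $O(\log M)$. Unit vectors of dimension $O(\log M)$ reproduce all its strict preferences with margin $1/2$. However, every head of size at most $M^{1/8}/3$ gives weight at most $1/2$ to the strictly preferred key in some context of two keys.
\end{corollary}

\begin{proof}
For the first claim, use the random unit vectors of Lemma~\ref{lem:I} with $\theta=1/4$, multiplied by the signs $\chi$. For the second, apply Theorem~\ref{thm:lower}(iii) to $\phi$ and $\psi-\psi(y_1)$, and take the query $x_i$ with keys $y_i,y_1$.
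\end{proof}

In this example the query and key are strongly dependent. We show that the obstruction disappears when their dependence is bounded. Let $\sigma_q(x,y)$ be $1$ if $x\succ_qy$, $-1$ if $x\prec_qy$, and $0$ otherwise. Fix probability measures $\mu,\nu$ on $\X$ and put $\pi=\mu\otimes\nu\otimes\nu$. All maps below are assumed measurable.

\begin{assumption}[Cheap comparisons]\label{ass:compare}
A network $g$ of size $S$ satisfies $g(q,x,y)=\sigma_q(x,y)$ with $\pi$-probability at least $1-\tau$.
\end{assumption}

\begin{assumption}[Latent dimension]\label{ass:latent}
There are maps $\Phi,\Psi:\X\to[-1,1]^k$ and $0<\eta\le1/2$ such that $\sigma_q(x,y)\ip{\Phi(q)}{\Psi(x)-\Psi(y)}\ge\eta$ with $\pi$-probability at least $1-\tau$.
\end{assumption}

\begin{assumption}[Bounded dependence]\label{ass:dep}
For all $i\ne j$, the law of $(q,x_i,x_j)$ has density at most $\rho$ with respect to $\pi$.
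\end{assumption}

The latent maps may be arbitrarily hard to compute. If the preorders have an exact $k$-dimensional representation and ties have probability zero, then after rescaling and clipping, Assumption~\ref{ass:latent} holds for every $\tau>0$ with some $\eta>0$. A query with independent, identically distributed keys has $\rho=1$.

\begin{theorem}[An efficient Debreu theorem for attention]\label{thm:debreu}
Let $0<\eps<1$, $n\ge2$ and $\gamma=\eps/(\rho n^2)$. Suppose that Assumptions~\ref{ass:compare}--\ref{ass:dep} hold with $\tau\le10^{-8}\gamma^8/k^3$. Then there are networks $\phi,\psi:\X\to\R^k$ of total size
\[
O(k^2\gamma^{-4}S)+\poly\big(k,1/\gamma,\log(1/\eta)\big)
\]
such that, for $\beta=(4/\eta)\log(2+n\diam(\X)/\eps)$,
\[
\|\mathrm{Attention}(q,(x_1,\dots,x_n))-\mathrm{Select}(q,(x_1,\dots,x_n))\|\le\eps
\]
with probability at least $1-\eps$.
\end{theorem}

We will replace the two latent maps by computable ones, one after the other. Each replacement uses the sampling lemma for linear programs \citep{clarkson,gw}, in the following form.

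\begin{lemma}\label{lem:sample}
Let $\omega,\xi$ be independent and let $0<t<1$. Let $H(\omega,\xi)\subset\R^k$ be the possibly empty solution set of one non-strict linear inequality. Suppose that some $v^*(\omega)\in[-1,1]^k$ lies in $H(\omega,\xi)$ with probability at least $1-t^2/(6k)$. Then there are fixed values $\xi_1,\dots,\xi_m$, with $m\le3k/t$, such that with probability at least $1-t$ the lexicographically least point of
\[
[-1,1]^k\cap H(\omega,\xi_1)\cap\dots\cap H(\omega,\xi_m)
\]
exists and lies in $H(\omega,\xi)$.
\end{lemma}

\begin{proof}
Draw $m+1=\lceil2k/t\rceil$ independent copies of $\xi$. With probability at least $1-t/2$, the point $v^*(\omega)$ satisfies all the resulting constraints. In that case let $v$ be the least feasible point. The points of the cube that precede $v$ form a convex set, and none of them is feasible. By Helly's theorem, at most $k$ of the constraints already exclude this set. Deleting any other constraint leaves $v$ unchanged. By symmetry, the probability that we are in this case and deleting the last constraint changes $v$ is at most $k/(m+1)\le t/2$. Now fix the first $m$ copies by averaging.
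\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:debreu}]
Choose powers of two $\eta_0\in[\eta/4,\eta/2]$ and $\zeta\in[\eta_0/(8k),\eta_0/(4k)]$. Rounding vectors in $[-1,1]^k$ toward zero to multiples of $\zeta$ changes any expression $\ip{u}{v-v'}$ by at most $4k\zeta\le\eta_0$. We may therefore assume that $\Phi,\Psi$ take values on this grid and have margin $\eta_0$. Put $t_2=\gamma^2/16$ and $t_1=t_2^2/(6k)$. The bound on $\tau$ gives $2\tau\le t_1^2/(6k)$. Call a triple \emph{decided} if $g(q,x,y)=\sigma_q(x,y)\ne0$.

\emph{The query map.} Apply Lemma~\ref{lem:sample} with $\omega=q$, $\xi=(x,y)$, $v^*=\Phi$ and $t=t_1$. For a decided triple the constraint is
\[
\sigma_q(x,y)\ip{v}{\Psi(x)-\Psi(y)}\ge\eta_0,
\]
and otherwise $H$ is empty. Call the least point $\hat\Phi(q)$, where it exists.

\emph{The key map.} Apply the lemma again with $\omega=x$, $\xi=(q,y)$, $v^*=\Psi$ and $t=t_2$. If the triple is decided and $\hat\Phi(q)$ exists, the constraint is
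\[
\sigma_q(x,y)\ip{\hat\Phi(q)}{v-\Psi(y)}\ge\eta_0,
\]
and otherwise $H$ is empty. The hypothesis of the lemma is exactly the conclusion of the first step. Call the least point $\hat\Psi(x)$. Say that $(q,x,y)$ is \emph{good} if $\hat\Phi(q)$ and $\hat\Psi(x)$ exist and
\begin{equation}\label{eq:good}
\sigma_q(x,y)\ip{\hat\Phi(q)}{\hat\Psi(x)-\Psi(y)}\ge\eta_0 .
\end{equation}
A triple is good with $\pi$-probability at least $1-t_2$.

\emph{Comparing two computed keys.} Inequality \eqref{eq:good} compares a computed key with a latent one. To remove the latent key we use transitivity, with random points in the role of the order-dense set of \citet{debreu}. Draw $(q,x,y)\sim\pi$ and, independently, $m=\lfloor4/\gamma\rfloor$ further keys $z_1,\dots,z_m\sim\nu$. All the triples $(q,x,z_j)$ and $(q,y,z_j)$ are good, except with probability $2mt_2\le\gamma/2$.

Sort the $m+2$ keys by $\preceq_q$, breaking ties at random. By exchangeability, $x$ and $y$ are adjacent with probability $2/(m+2)\le\gamma/2$. Outside these two exceptional events, some $z_j$ lies between them, and it does so strictly because good triples have no ties. Adding \eqref{eq:good} for $(q,x,z_j)$ and $(q,y,z_j)$ cancels $\Psi(z_j)$. Hence, with $\pi$-probability at least $1-\gamma$, all three computed vectors exist and
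\begin{equation}\label{eq:pair}
\sigma_q(x,y)\ip{\hat\Phi(q)}{\hat\Psi(x)-\hat\Psi(y)}\ge2\eta_0 .
\end{equation}

\emph{The networks.} The network $\phi$ evaluates $g$ on its input and each of the $O(k/t_1)=O(k^2\gamma^{-4})$ fixed pairs. If $\hat\Phi(q)$ exists, all these triples are decided, so the outputs are exactly $\pm1$ and specify the linear constraints. The least point is a vertex of a rational polytope, so it has $\poly(k,\log(1/\zeta))$ bits. A Boolean circuit of polynomial size finds it by $k$ linear programs \citep{khachiyan}. The circuit rounds this point to the grid, and a final affine layer converts the bits to a vector. The network $\psi$ is built in the same way, with the exact values of $\hat\Phi$ at its fixed queries stored in the circuit. This proves the size bound. After rounding, \eqref{eq:pair} holds for $\phi,\psi$ with margin $\eta_0\ge\eta/4$.

Finally, by Assumption~\ref{ass:dep}, this margin holds for all pairs of keys except with probability $\binom n2\rho\gamma\le\eps$. The keys other than the most relevant one then have total weight at most $ne^{-\beta\eta/4}$. The output error is at most $ne^{-\beta\eta/4}\diam(\X)\le\eps$.
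\end{proof}

\begin{remark}
Assumptions~\ref{ass:compare} and~\ref{ass:latent} are necessary, apart from the polynomial relation between $\tau$ and $\eps$. Suppose that a head of size $s$ has features in $[-1,1]^k$ and orders pairs with margin $\eta$, with $\pi$-probability $1-\tau$. Its features satisfy Assumption~\ref{ass:latent}. Approximating the score difference by a network \citep{yarotsky}, then scaling and clipping, gives Assumption~\ref{ass:compare} with $S=O(s+k\log(k/\eta))$.
\end{remark}

The last result shows that the polynomial dependence on $\rho$ is also necessary. This is so even for a single order that does not depend on the query, where the only task is to pass from comparisons to a utility function.

\begin{proposition}\label{prop:rho}
For every large $M$ there is an instance with $n=2$, $k=1$, $S=O(\log M)$, $\eta=\tau=1/(2M^{10})$ and $\rho=2M$ for which every head of size at most $c\sqrt M$, of any dimension, gives the preferred key weight at most $1/2$ with probability at least $1/4$.
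\end{proposition}

\begin{proof}
Draw $a_1,\dots,a_M\in\mathbb Z_3$ independently and uniformly. Let $\X$ consist of the triples $(i,a,t)$ with $i\in[M]$, $a\in\{a_i,a_i+1\}$ and $t\in[M^9]$, written in binary. Order them by $i$, then by the rule that $a+1$ beats $a$, and then by $t$. This is a total order on $\X$, and its comparison circuit does not need to know the $a_i$. Let $\mu$ be a point mass and let $\nu$ be uniform. Take $\Phi=1$, and let $\Psi$ be the position in the order divided by $|\X|=2M^{10}$.

A context consists of $(i,a_i,t)$ and $(i,a_i+1,t')$ in random order, with $i,t,t'$ independent and uniform. Its density with respect to $\nu\otimes\nu$ is at most $2M$.

Fix a head. For any $i,t_0,t_1,t_2$, its scores cannot increase strictly around the cycle $(i,0,t_0),(i,1,t_1),(i,2,t_2)$. So its error rate on contexts with index $i$ has mean at least $1/3$ over the choice of $a_i$. These rates are independent. By Hoeffding's inequality, their average is below $1/4$ with probability at most $e^{-M/72}$. Apply Lemma~\ref{lem:count} to $\phi$ and $(x,y)\mapsto\psi(x)-\psi(y)$. Heads of size $s$ have $\exp(O(s(s+\log M)))$ patterns on all possible contexts, and a union bound completes the proof.
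\end{proof}

\section{Discussion}

Embedding dimension is not the only limit on inner product models. A relation can be cheap to evaluate and have accurate low-dimensional embeddings, while all such embeddings are exponentially expensive to compute. For uniform approximation, the worst case is governed by perturbed identity matrices, and it begins at the rate $k^{-1/2}$. For selection on typical inputs, it is governed by the dependence among the query and the keys.

Several questions remain. Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to a polynomial and a constant factor in the error, and we have not optimized the exponent $1/8$. The encoders we construct are deep, and we prove only that they exist; whether gradient descent finds them is a separate matter. Our lower bounds for attention concern a single head, and it would be interesting to know how much a layer of many heads followed by a perceptron can recover on long contexts. Finally, the same question can be asked for relations of higher order, where the anchor construction would have to control the errors of several encoders at once.

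\end{document}
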